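# A Sharp Geometric Estimate of the Exact Maximum Diversification Return in Lognormal Markets via Ball Coverings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qi proved that the maximum of the quadratic diversification return, when attained, is the squared radius of the smallest sphere through the Euclidean embedding points of the assets. The quadratic formula describes continuous rebalancing. We extend this geometry to the exact diversification return of long-only portfolios rebalanced at intervals of any length $T$. The assets are jointly lognormal, and their growth rates are either equal or least favorable. The sphere is replaced by a cheapest covering of the embedding points by balls, of cost $R_T^2$. We prove that the exact maximum lies between $\kappa R_T^2$ and $R_T^2$, where $\kappa=0.7145\ldots$ is the positive root of $1-\kappa^2=e^{-\kappa}$. Both constants are best possible over all such markets and horizons. A single ball is optimal up to a critical horizon, and its boundary is Qi's sphere when the quadratic maximizer is long-only. We also obtain a sharp, dimension-free bound on the loss caused by discrete rebalancing.

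**Key words.** diversification return, Euclidean distance matrix, Gower sphere, discrete rebalancing, entropic optimal transport

**MSC codes.** 91G10, 90C25, 60G15, 94A17

## 1. Introduction

The diversification return (DR) of Booth and Fama [2] is the growth rate of a rebalanced portfolio minus the weighted growth rate of its assets. It is usually replaced by a quadratic approximation, whose maximizer was characterized geometrically by Qi [19]. When rebalancing is infrequent, that maximizer can earn an arbitrarily small fraction of the best exact DR (Example 5.2). This paper finds a geometric problem that governs the exact DR of lognormal assets at every rebalancing frequency, up to a sharp constant. We first formulate the problem and then describe the results.

### 1.1. Quadratic and exact diversification return

Let $V$ be the covariance matrix of $n$ assets and put $D_{ij}=\frac12(V_{ii}+V_{jj})-V_{ij}$. We assume throughout that $D\ne0$. The matrix $D$ is a Euclidean distance matrix. Thus $D_{ij}=\|x_i-x_j\|^2$ for points $x_i$ that affinely span some $\mathbb R^k$ and are unique up to a rigid motion. For weights summing to one, the quadratic DR is

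$$\mathrm{DR}(w)=\tfrac12w^\top Dw=\sum_iw_i\|x_i-\bar x_w\|^2,\qquad \bar x_w:=\sum_iw_ix_i. \tag{1.1}$$

A maximizer $w^*$ is called a maximum diversification return portfolio (MDRP). Qi's main theorem [19, Thm. 3.1] states that, if $w^*$ exists, the points lie on a sphere with center $\bar x_{w^*}$, called the Gower sphere. No sphere through the points is smaller, and its radius satisfies

$$R_G^2=\mathrm{DR}(w^*). \tag{1.2}$$

Let $\Delta$ be the simplex of long-only portfolios. It is classical that $\max_\Delta\mathrm{DR}=R_L^2$, where $R_L$ is the radius of the smallest ball containing the points [9, 16].

Now let the portfolio be rebalanced at intervals of length $T>0$. We assume throughout that the vector of log returns over one interval is

$$r\sim N(Tm,TV), \tag{1.3}$$

where $m$ is the vector of growth rates. The exact DR per unit time is

$$\Gamma_T(w,m):=\frac1T\,\mathbb E\Big[\log\sum_iw_ie^{r_i}-\sum_iw_ir_i\Big].$$

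We take $w\in\Delta$. For nonsingular $V$ this is forced, because every short position leads to negative wealth with positive probability (Lemma 2.1).

The quadratic DR depends on $V$ alone. Its exact counterpart is the return that is guaranteed whatever the growth rates are:

$$\mathrm{DR}_T(w):=\inf_{m\in\mathbb R^n}\Gamma_T(w,m),\qquad Q_T:=\max_{w\in\Delta}\mathrm{DR}_T(w). \tag{1.4}$$

By Lemma 2.2, $Q_T$ is also the maximum exact DR when all growth rates are equal. We ask what replaces (1.2) for $Q_T$, and for which $T$ the Gower sphere remains the right object.

### 1.2. Ball coverings and main results

A *covering* is a finite family of closed balls in $\mathbb R^k$, with distinct centers $z_j$ and radii $\rho_j\ge0$, whose union contains all the $x_i$. With $g$ a standard Gaussian vector in $\mathbb R^k$, define

$$R_T^2:=\min_{\text{coverings}}\ \mathbb E\max_j\Big\{\rho_j^2+\sqrt{2/T}\;z_j^\top g\Big\}. \tag{1.5}$$

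A single ball costs its squared radius. Several balls can have smaller radii, but pay for the spread of their centers. Let $\kappa=0.7145\ldots$ be the unique root in $(0,1)$ of

$$-\log(1-\kappa^2)=\kappa. \tag{1.6}$$

Under (1.3) we prove the following.

(i) For every $V$ and $T$,
$$\kappa R_T^2\le Q_T\le R_T^2,$$
and neither constant can be improved (Theorem 3.1).

(ii) The dual of (1.5) gives a portfolio that earns at least $\kappa R_T^2$ for every $m$. Each asset it holds lies on the boundary of exactly one ball of an optimal covering. The total weight on a ball is the Gaussian measure of an explicit polyhedron (Theorem 3.1).

(iii) A single ball is optimal precisely up to a critical horizon, which is at least $1/(\pi\max_{i,j}D_{ij})$. If an MDRP is long-only, then in this range the Gower sphere is minimal among all coverings, and not only among spheres. We also bound the ratio $\mathrm{DR}_T(w)/\mathrm{DR}(w)$ sharply in terms of a critical horizon attached to $w$ (Theorem 4.1 and Corollary 4.2).

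Among later works, Ding and Qi [7] derive an efficient frontier and a Pythagorean identity for the quadratic DR. Campbell and Wong [4] study the exact DR. They solve the deterministic maximization problem and give first-order conditions for the stochastic one. The theory of smallest enclosing Bregman balls [15] also applies to the exact objective, but its balls lie in a space of random variables rather than in the embedding space of $D$.

The quantity $\mathrm{DR}_T$ is an entropic optimal transport value with a Gaussian marginal, and the closest results come from that subject. Liu [14] compares this value, up to universal constants, with a rate-distortion integral. The preprint [13] obtains sharp bounds through the mutual information of a Gaussian channel. Related estimates are in [1, 5].

Our comparison is with a Euclidean covering problem, whose dual involves the barycentric transport cost of [10]. The upper bound is a standard transport-entropy estimate. To our knowledge, the reverse bound, its sharp constant, and the covering characterization are new. The proof combines the log-concave couplings of Hua, Song, and Tudose [12] with a covariance inequality of Eldan and Mikulincer [8].

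### 1.3. Organization

Section 2 collects the tools. Section 3 proves the main theorem, and section 4 applies it to the Gower sphere. Section 5 gives examples, and section 6 concludes.

**Notation.** We write $\tau:=1/\sqrt{2T}$, so that $2\tau=\sqrt{2/T}$ and $2\tau^2=1/T$. For tuples of vectors, $\langle x,b\rangle_w:=\sum_iw_ix_i^\top b_i$ and $\|b\|_w^2:=\langle b,b\rangle_w$. We put $\operatorname{osc}(m):=\max_im_i-\min_im_i$. Mutual information, in nats, is denoted by $\mathcal I$.

## 2. Background on Gaussian selection rules

Since $\operatorname{Var}(r_i-r_j)=2TD_{ij}$, the differences $r_i-r_j$ have the same joint law as the differences of

$$u_i:=Tm_i+\sqrt{2T}\,x_i^\top g.$$

The integrand defining $\Gamma_T$ depends only on these differences. Hence

$$\Gamma_T(w,m)=\frac1T\,\mathbb E\log\sum_iw_ie^{u_i}-w^\top m. \tag{2.1}$$

Every configuration of points arises from a market: take $V_{ij}=2x_i^\top x_j$.

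**Lemma 2.1.** *Suppose an MDRP exists and the $x_i$ are distinct, as is the case for nonsingular $V$. If some $w_i<0$, then $\sum_jw_je^{r_j}<0$ with positive probability.*

*Proof.* Put the origin at the center of the Gower sphere. Then $x_j^\top x_i<\|x_i\|^2$ for $j\ne i$. At $g=sx_i$ with $s$ large, the $i$th term dominates $\sum_jw_je^{u_j}$. The sum is therefore negative on a nonempty open set of values of $g$. ∎

A *rule* is a measurable map $p:\mathbb R^k\to\Delta$. It selects a random asset $J$ with $\mathbb P(J=i\mid g)=p_i(g)$. Its *weights* and *barycenters* are

$$w_i=\mathbb Ep_i(g),\qquad b_i=\mathbb E[g\mid J=i],$$

with $b_i=0$ if $w_i=0$. They satisfy

$$\sum_iw_ib_i=0,\qquad \sum_iw_i\operatorname{tr}\operatorname{Cov}(g\mid J=i)=\mathbb E\|g-b_J\|^2=k-\|b\|_w^2. \tag{2.2}$$

Also, $\mathcal I(J;g)=\mathbb E\sum_ip_i(g)\log(p_i(g)/w_i)$.

The rules form a convex, weak-* compact set. Hence the set $\mathcal K$ of all tuples $(w_i,w_ib_i)_{i\le n}$ is convex and compact. So is the set $\mathcal B(w)$ of barycenter tuples of rules with given weights $w$. The constant rule shows that $0\in\mathcal B(w)$.

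Part (i) of the next lemma is the usual duality of entropic transport; see [18].

**Lemma 2.2.**

(i) *For $w\in\Delta$, with the maximum taken over rules with weights $w$,*
$$\mathrm{DR}_T(w)=\max\big\{2\tau\langle x,b\rangle_w-2\tau^2\mathcal I(J;g)\big\}.$$

(ii) *The maximum $Q_T$ is attained and equals $\max_\Delta\Gamma_T(\cdot,0)$. For every $m$,*
$$Q_T\le\max_\Delta\Gamma_T(\cdot,m)\le Q_T+T\operatorname{osc}(m)^2/8.$$

*Proof.* (i) Discard the assets with $w_i=0$. The Gibbs inequality states that, for $p\in\Delta$,

$$\log\sum_iw_ie^{u_i}\ge\sum_ip_iu_i-\sum_ip_i\log\frac{p_i}{w_i}, \tag{2.3}$$

with equality for $p_i\propto w_ie^{u_i}$. Apply it to a rule with weights $w$ and take expectations. The terms containing $m$ cancel in (2.1), which proves "$\ge$".

The function $\Gamma_T(w,\cdot)$ is smooth and is unchanged when a constant is added to all $m_i$. On the subspace $w^\top m=0$ it is at least $\max_im_i+T^{-1}\log\min_iw_i$, so it has a minimizer. Stationarity there says that the rule $p_i\propto w_ie^{u_i}$ has weights $w$. This rule gives equality.

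(ii) Let $w$ maximize the continuous function $\Gamma_T(\cdot,0)$. Let $v$ and $b$ be the weights and barycenters of the rule $p_i\propto w_ie^{u_i}$ at $m=0$. By equality in (2.3) and by (i),

$$\Gamma_T(w,0)=2\tau\langle x,b\rangle_v-2\tau^2\Big(\mathcal I(J;g)+\sum_iv_i\log\frac{v_i}{w_i}\Big)\le\mathrm{DR}_T(v).$$

Since $\mathrm{DR}_T\le\Gamma_T(\cdot,m)$ for every $m$, the first claim and the lower bound follow. For any $w\in\Delta$, define $\tilde w\in\Delta$ by $\tilde w_i\propto w_ie^{Tm_i}$. Then

$$\Gamma_T(w,m)-\Gamma_T(\tilde w,0)=\frac1T\log\sum_iw_ie^{Tm_i}-w^\top m\le \frac{T\operatorname{osc}(m)^2}8$$

by Hoeffding's lemma. ∎

We need three further known facts. We include short proofs in the form in which they are used.

**Lemma 2.3.**

(i) [6, Chap. 10] *Every rule satisfies*
$$\mathcal I(J;g)\ge-\frac k2\log\Big(1-\frac{\|b\|_w^2}{k}\Big)\ge\frac12\|b\|_w^2.$$

(ii) [12, Prop. 3.3] *Let $b\in\mathcal B(w)$ and $0<\lambda<1$. There is a rule with weights $w$ and barycenters $\lambda b$ such that $-\log p_i$ is smooth and convex whenever $w_i>0$.*

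(iii) (Integrated form of [8, Cor. 10].) *Let $Z$ have density proportional to $e^{-\|z\|^2/2-U(z)}$, with $U$ smooth and convex. Let $g'$ be an independent standard Gaussian vector. Then, for $s\ge0$,*
$$\mathcal I(Z;\sqrt sZ+g')\ge\tfrac12\log(1+s)\operatorname{tr}\operatorname{Cov}(Z).$$

*Proof.* (i) Let $h$ denote differential entropy. Gaussians maximize entropy for a given second moment, so (2.2) gives

$$h(g\mid J)\le h(g-b_J)\le\frac k2\log\big(2\pi e(1-\|b\|_w^2/k)\big).$$

Subtract this from $h(g)=\frac k2\log(2\pi e)$.

(ii) Discard the zero weights. For affine functions $\ell_i(y)=\alpha_i+\beta_i^\top y$, put

$$\Phi(\ell)=\mathbb E\log\sum_iw_ie^{\ell_i(g)}-\sum_iw_i(\alpha_i+\lambda\beta_i^\top b_i).$$

Adding the same affine function to all $\ell_i$ does not change $\Phi$. We may therefore restrict $\Phi$ to the subspace $\sum_iw_i\ell_i=0$. There, $M(\ell):=\mathbb E\max_i\ell_i(g)$ is continuous, positively homogeneous, and positive for $\ell\ne0$.

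On this subspace, a rule with weights $w$ and barycenters $b$ gives $\sum_iw_i\beta_i^\top b_i=\mathbb E\ell_J(g)\le M(\ell)$. Thus

$$\Phi(\ell)\ge\log\min_iw_i+(1-\lambda)M(\ell),$$

and $\Phi$ has a global minimizer. At the minimizer, set $p_i=w_ie^{\ell_i}/\sum_jw_je^{\ell_j}$. Stationarity gives $\mathbb Ep_i(g)=w_i$ and $\mathbb E[gp_i(g)]=\lambda w_ib_i$. Each $-\log p_i$ is smooth and convex.

(iii) Let $A_t=\operatorname{Cov}(Z\mid\sqrt tZ+g')$ and $f(t)=\mathbb E\operatorname{tr}A_t$. The Gaussian channel identities [11, 17] are

$$\frac{d}{dt}\mathcal I(Z;\sqrt tZ+g')=\tfrac12f(t),\qquad f'(t)=-\mathbb E\operatorname{tr}A_t^2.$$

The conditional law of $Z$ is $(1+t)$-uniformly log-concave. By the Brascamp–Lieb inequality [3], the eigenvalues of $A_t$ are at most $1/(1+t)$. Hence $(1+t)f(t)$ is nondecreasing, and $f(t)\ge\operatorname{tr}\operatorname{Cov}(Z)/(1+t)$. Integrate over $[0,s]$. ∎

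## 3. Characterization by minimal ball coverings

For $w\in\Delta$ define

$$G_T(w):=\max_{b\in\mathcal B(w)}\big\{2\tau\langle x,b\rangle_w-\tau^2\|b\|_w^2\big\}. \tag{3.1}$$

Completing the square and using (1.1) and (2.2), we obtain

$$G_T(w)=\mathrm{DR}(w)-\min_{b\in\mathcal B(w)}\sum_iw_i\|x_i-\bar x_w-\tau b_i\|^2. \tag{3.2}$$

So $G_T$ is the quadratic DR minus a squared distance to a convex set. This squared distance is a barycentric transport cost in the sense of [10].

### 3.1. Exact maximum diversification return

**Theorem 3.1.** *Let $D\ne0$ and $T>0$, and let the returns follow* (1.3).

(i) *For every $w\in\Delta$,*
$$\kappa\,G_T(w)\le\mathrm{DR}_T(w)\le G_T(w).$$

(ii) *The minimum in* (1.5) *is attained, and $R_T^2=\max_\Delta G_T$. Every maximizer $\hat w$ of $G_T$ satisfies*
$$\kappa R_T^2\le\mathrm{DR}_T(\hat w)\le Q_T\le R_T^2. \tag{3.3}$$
*For arbitrary growth rates $m$,*
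$$\kappa R_T^2\le\Gamma_T(\hat w,m)\le\max_\Delta\Gamma_T(\cdot,m)\le R_T^2+T\operatorname{osc}(m)^2/8.$$

(iii) *Take any optimal covering and any maximizer $\hat w$. If $\hat w_i>0$, then $x_i$ belongs to exactly one ball and lies on its boundary. Let $S_j$ be the set of assets in ball $j$, and let*
$$C_j=\{y:\ \rho_j^2+2\tau z_j^\top y\ge\rho_l^2+2\tau z_l^\top y\ \text{ for all }l\}.$$
*Then*
$$\sum_{i\in S_j}\hat w_i=\mathbb P(g\in C_j),\qquad\sum_{i\in S_j}\hat w_i(x_i-z_j)=\tau\,\mathbb E[g\mathbf 1_{\{g\in C_j\}}]. \tag{3.4}$$

(iv) *Over all markets and horizons, $\inf Q_T/R_T^2=\kappa$ and $\sup Q_T/R_T^2=1$. This remains true among markets that have a long-only MDRP.*

*Proof of* (i)–(iii). (i) The upper bound follows from Lemmas 2.2(i) and 2.3(i). For the lower bound we show that, for all $b\in\mathcal B(w)$ and $0\le a<1$,

$$\mathrm{DR}_T(w)\ge2a\tau\langle x,b\rangle_w+\tau^2\log(1-a^2)\,\|b\|_w^2. \tag{3.5}$$

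Fix $0<\lambda<1$ and generate $(g,J)$ by the rule of Lemma 2.3(ii). Let $g'$ be a standard Gaussian vector independent of $(g,J)$, and put

$$\tilde g=ag+\sqrt{1-a^2}\,g',\qquad s=\frac{a^2}{1-a^2}.$$

Then $\tilde g$ is standard Gaussian. The conditional law of $J$ given $\tilde g$ is a rule with weights $w$ and barycenters $a\lambda b$.

Since $J$ and $\tilde g$ are independent given $g$, the chain rule gives

$$\mathcal I(J;\tilde g)=\mathcal I(g;\tilde g)-\mathcal I(g;\tilde g\mid J).$$

The first term equals $\frac k2\log(1+s)$. Given $J=i$, the density of $g$ is proportional to $p_i(y)e^{-\|y\|^2/2}$, so Lemma 2.3(iii) applies to the second term. By (2.2), the dimension cancels:

$$\begin{aligned}\mathcal I(J;\tilde g)&\le\tfrac12\log(1+s)\Big(k-\sum_iw_i\operatorname{tr}\operatorname{Cov}(g\mid J=i)\Big)\\&=-\tfrac12\log(1-a^2)\,\lambda^2\|b\|_w^2.\end{aligned}$$

Insert the new rule in Lemma 2.2(i) and let $\lambda\to1$. This proves (3.5).

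Now take $a=\kappa$. By (1.6), the right side of (3.5) is $\kappa$ times the objective in (3.1). Maximizing over $b$ proves (i).

(ii) For $c=(c_1,\dots,c_n)\in(\mathbb R^k)^n$ put

$$\Psi(c)=\mathbb E\max_i\big\{\|x_i-c_i\|^2+2\tau c_i^\top g\big\}.$$

Given a covering, let $c_i$ be the center of a ball containing $x_i$. Then $\Psi(c)$ is at most the cost of the covering. Conversely, given $c$, use the distinct $c_i$ as centers $z_j$, with radii $\max\{\|x_i-z_j\|:c_i=z_j\}$. This covering costs exactly $\Psi(c)$. The function $\Psi$ is continuous and satisfies $\Psi(c)\ge\max_i\|x_i-c_i\|^2$. Hence both minima are attained, and $R_T^2=\min\Psi$.

For a rule $p$ with weights $w$ and barycenters $b$, define

$$\begin{aligned}L(c,p)&=\mathbb E\sum_ip_i(g)\big(\|x_i-c_i\|^2+2\tau c_i^\top g\big)\\&=2\tau\langle x,b\rangle_w-\tau^2\|b\|_w^2+\sum_iw_i\|c_i-x_i+\tau b_i\|^2.\end{aligned} \tag{3.6}$$

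The first line shows that $\max_pL(c,p)=\Psi(c)$. It also shows that $L$ is convex in $c$ and linear in $(w_i,w_ib_i)_i\in\mathcal K$. Since $\mathcal K$ is compact and convex, the minimax theorem [20] and the second line give

$$R_T^2=\max_p\min_cL(c,p)=\max_{w\in\Delta}G_T(w).$$

The stated inequalities now follow from (i) and Lemma 2.2(ii).

(iii) Let $p$, with barycenters $b$, attain $G_T(\hat w)$. Assign each asset $i$ to any ball $j(i)$ containing it, and set $c_i=z_{j(i)}$. Then

$$R_T^2=G_T(\hat w)\le L(c,p)\le\mathbb E\max_j\{\rho_j^2+2\tau z_j^\top g\}=R_T^2,$$

so both inequalities are equalities.

By (3.6), the first equality gives $z_{j(i)}=x_i-\tau b_i$ whenever $\hat w_i>0$. The assignment was arbitrary and the centers are distinct, so only one ball contains such an $x_i$.

The second equality shows that, almost surely, $p_i(g)>0$ only if $\|x_i-z_{j(i)}\|=\rho_{j(i)}$ and $g\in C_{j(i)}$. This gives the boundary claim. Distinct cells meet in null sets, so $\sum_{i\in S_j}p_i=\mathbf 1_{C_j}$ almost everywhere. Integrating this identity against $1$ and against $\tau g$ gives (3.4). ∎

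For a single ball, $C_1=\mathbb R^k$, and (3.4) says that the center is the portfolio-weighted average of the points. This is the centering property of the Gower sphere.

Part (i) holds portfolio by portfolio. Consequently, under any additional constraints on $w\in\Delta$, a maximizer of $G_T$ earns at least the fraction $\kappa$ of the constrained optimum of $\mathrm{DR}_T$.

At the price of a factor of two, the balls may be taken to have equal radii. Write $\omega(Z)=\mathbb E\max_{z\in Z}z^\top g$ for the Gaussian width of a finite set $Z$.

**Corollary 3.2.** *Let $K_T$ be the infimum of $\rho^2+\sqrt{2/T}\,\omega(Z)$ over coverings with common radius $\rho$ and set of centers $Z$. Then $\frac\kappa2K_T\le Q_T\le K_T$.*

*Proof.* Clearly $R_T^2\le K_T$. The cost of any covering is at least $\max_j\rho_j^2$, and also at least $2\tau\omega(Z)$. Enlarging all radii of an optimal covering to the largest one therefore gives $K_T\le2R_T^2$. Apply (3.3). ∎

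### 3.2. Optimality of the constants

For $t>0$ define

$$\varphi(t):=\max_{0\le a<1}\Big\{\frac{2a}{\sqrt t}+\frac{\log(1-a^2)}t\Big\}=\frac{2(v-1)-\log v}{t},\qquad v=\frac{1+\sqrt{1+4t}}2. \tag{3.7}$$

The objective is concave in $a$. Its maximizer solves $a/(1-a^2)=\sqrt t$, and then $v=1/(1-a^2)$.

If all $\|x_i\|\le1$, then

$$Q_T\le\varphi(2T/k). \tag{3.8}$$

This is a rate-distortion bound of the type studied in [1]. To prove it, take any rule and write $\|b\|_w^2=ka^2$. Then $\langle x,b\rangle_w\le a\sqrt k$, and $\mathcal I(J;g)\ge-\frac k2\log(1-a^2)$ by Lemma 2.3(i). Now use Lemma 2.2(i) and $\tau^2k=k/(2T)$.

*Proof of Theorem* 3.1(iv). For $k\ge3$, let $\{x_i\}$ be a finite, centrally symmetric $(1/k)$-net of the unit sphere of $\mathbb R^k$. Consider the rule that selects the net point nearest to $g/\|g\|$. Let $w$ and $b$ be its weights and barycenters. By symmetry, $\bar x_w=0$. Every portfolio $w'$ has $\mathrm{DR}(w')=1-\|\bar x_{w'}\|^2$, so $w$ is a long-only MDRP.

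Put $\mu_k=\mathbb E\|g\|$, so that $\mu_k/\sqrt k\to1$. We have

$$\langle x,b\rangle_w=\mathbb E\,x_J^\top g\ge(1-1/k)\mu_k,\qquad\|b\|_w^2\le k.$$

Choose $t$ by $\sqrt t=\kappa/(1-\kappa^2)>1/2$, and let $T=tk/2$. Then

$$\liminf_{k\to\infty}R_T^2\ge\liminf_{k\to\infty}G_T(w)\ge\frac2{\sqrt t}-\frac1t>0.$$

For this $t$, the maximizer in (3.7) is $a=\kappa$. By (3.8) and (1.6),

$$Q_T\le\varphi(t)=\kappa\Big(\frac2{\sqrt t}-\frac1t\Big).$$

Together with (3.3), this shows that $Q_T/R_T^2\to\kappa$.

For the supremum, fix any market and let $\omega=\omega(\{x_i\})$, which is positive because $D\ne0$. Balls of radius zero give $R_T^2\le\sqrt{2/T}\,\omega$. Equal weights in Lemma 2.2(ii) give $Q_T\ge\sqrt{2/T}\,\omega-(\log n)/T$. Hence $Q_T/R_T^2\to1$ as $T\to\infty$. ∎

## 4. Application: The critical horizon of the Gower sphere

We now determine when one ball suffices. Let $w\in\Delta$ with $\mathrm{DR}(w)>0$. Its *critical horizon* $T_c(w)$ is the largest $T$ for which some rule with weights $w$ has barycenters

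$$b_i=\sqrt{2T}\,(x_i-\bar x_w)\qquad\text{whenever }w_i>0. \tag{4.1}$$

Since $\mathcal B(w)$ is compact, convex, and contains $0$, the values of $T$ with this property form the interval $[0,T_c(w)]$. Put $\delta^2=\max_{i,j}D_{ij}$.

**Theorem 4.1.** *Assume* (1.3), *and let $w\in\Delta$ with $\mathrm{DR}(w)>0$.*

(i) *We have $1/(\pi\delta^2)\le T_c(w)\le k/(2\,\mathrm{DR}(w))$.*

(ii) *We have $R_T\le R_L$. Equality holds, that is, a single ball is optimal, if and only if $T\le T_c(w_L)$ for some maximizer $w_L$ of $\mathrm{DR}$ over $\Delta$.*

(iii) *For every $T>0$,*
$$\varphi\big(T/T_c(w)\big)\,\mathrm{DR}(w)\le\mathrm{DR}_T(w)\le\mathrm{DR}(w).$$
*Moreover, $\varphi(t)\ge1-t/2$. For no $t>0$ can $\varphi(t)$ be replaced by a larger number valid for all markets and portfolios.*

*Proof.* (i) Consider

$$p_i(g)=w_i\Big(1+\sum_jw_j\frac{\|x_i-x_j\|}{\delta}\operatorname{sgn}\big((x_i-x_j)^\top g\big)\Big).$$

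These functions are nonnegative, and they sum to one by antisymmetry. They define a rule with weights $w$. Since $\|y\|\,\mathbb E[g\operatorname{sgn}(y^\top g)]=\sqrt{2/\pi}\,y$, its barycenters on the support of $w$ are $\sqrt{2/\pi}\,(x_i-\bar x_w)/\delta$. This is (4.1) with $T=1/(\pi\delta^2)$. The upper bound follows from $\|b\|_w^2\le k$.

(ii) By (3.2), $G_T\le\mathrm{DR}$. When $\mathrm{DR}(w)>0$, equality holds at $w$ if and only if $T\le T_c(w)$. Now use $R_T^2=\max_\Delta G_T$ and $R_L^2=\max_\Delta\mathrm{DR}>0$.

(iii) The upper bound follows from Theorem 3.1(i) and (3.2). Insert $b_i=\sqrt{2T_c(w)}\,(x_i-\bar x_w)$ in (3.5). With $t=T/T_c(w)$, this gives

$$\mathrm{DR}_T(w)\ge\Big(\frac{2a}{\sqrt t}+\frac{\log(1-a^2)}t\Big)\mathrm{DR}(w).$$

Maximizing over $a$ proves the lower bound. In (3.7) we have $t=v^2-v$ and $v\le1+t$. Thus $(t\varphi(t))'=1/v\ge1-t$, and integration gives $\varphi(t)\ge1-t/2$.

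For sharpness, take the net $\{x_i\}$ and the rule of subsection 3.2, with weights $w$ and barycenters $b$. Consider the market with points $x_i'=b_i/\mu_k$. The norm and the direction of $g$ are independent, so $x_i'=\mathbb E[g/\|g\|\mid J=i]$. This point lies in the unit ball and within $1/k$ of $x_i$. In particular, the new points affinely span $\mathbb R^k$. In this market,

$$(1-1/k)^2\le\mathrm{DR}(w)\le1,\qquad\frac{\mu_k^2}2\le T_c(w)\le\frac k{2(1-1/k)^2}.$$

Fix $t>0$ and let $T=t\,T_c(w)$. Then $2T/k\to t$, and (3.8) gives $\limsup_k\mathrm{DR}_T(w)/\mathrm{DR}(w)\le\varphi(t)$. ∎

**Corollary 4.2.** *Under* (1.3), *for every $T>0$,*
$$\big(1-\tfrac\pi2\delta^2T\big)R_L^2\le Q_T\le R_L^2.$$
*If an MDRP exists, then $Q_T\to R_G^2$ as $T\to0$ if and only if some MDRP $w^*$ is long-only. In that case, for every $T\le T_c(w^*)$, the ball bounded by the Gower sphere is an optimal covering and $w^*$ maximizes $G_T$.*

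*Proof.* The upper bound follows from $Q_T\le R_T^2\le R_L^2$. For the lower bound, apply Theorem 4.1(i) and (iii) to a maximizer of $\mathrm{DR}$ over $\Delta$. By (1.2), $R_L=R_G$ exactly when some MDRP lies in $\Delta$. The last claim follows from Theorem 4.1(ii) and (3.2). ∎

For instance, suppose every difference of log returns has annual volatility at most $50\%$, so that $\delta^2\le1/8$. Then a single ball is optimal for all intervals up to $2.5$ years. Monthly rebalancing retains more than $98\%$ of the quadratic DR of every long-only portfolio, whatever the number of assets and their growth rates.

## 5. Illustration

**Example 5.1** (the sphere splits). Take $n\ge2$ uncorrelated assets of variance $\sigma^2$. Their embedding points are $x_i=\frac\sigma{\sqrt2}(e_i-\frac1n\mathbf 1)$ in the hyperplane $\mathbf 1^\perp$. The equal-weight portfolio is the MDRP, and $R_G^2=\sigma^2(n-1)/(2n)$.

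Let $M_n$ be the expected maximum of $n$ independent standard normal variables. By symmetry, the rule that selects the largest $x_i^\top g$ has equal weights and barycenters $\sqrt{2T_0}\,x_i$, where

$$T_0=\Big(\frac{nM_n}{(n-1)\sigma}\Big)^2\sim\frac{2\log n}{\sigma^2}\qquad(n\to\infty).$$

Hence $R_T=R_G$ for $T\le T_0$.

For $T>T_0$, put $\theta=\sqrt{T_0/T}$. The same rule in (3.1) gives $R_T^2\ge(2\theta-\theta^2)R_G^2$. Since $\omega(\{x_i\})=\sqrt{2T_0}\,R_G^2$, the $n$ balls with centers $(1-\theta)x_i$ and radius $\theta R_G$ have exactly this cost. So $T_0$ is the critical horizon. Beyond it, the Gower sphere splits into $n$ spheres that shrink toward the assets.

**Example 5.2** (the MDRP can fail). Take the points $e_0,-e_0,e_1,\dots,e_N$ in $\mathbb R^{N+1}$. Here $R_G=1$, and the unique MDRP $w^*$ holds the first two assets equally. It satisfies

$$\mathrm{DR}_T(w^*)\le\frac1T\,\mathbb E\log\cosh(\sqrt{2T}\,g_0)\le\frac2{\sqrt{\pi T}}.$$

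The last $N$ assets form a market with the geometry of Example 5.1, with $\sigma^2=2$. By Theorem 4.1(iii), equal weights on them have $\mathrm{DR}_T\to1$ as $N\to\infty$, for each fixed $T$. Taking first $T$ and then $N$ large makes $\mathrm{DR}_T(w^*)/Q_T$ arbitrarily small. In contrast, the portfolio $\hat w$ of Theorem 3.1 always earns at least $\kappa Q_T$.

## 6. Conclusion

In lognormal markets, the Gower sphere of a long-only MDRP is the short-horizon solution of a covering problem. That problem determines the guaranteed exact diversification return at every horizon, within the optimal factor $\kappa$. The result is a two-sided estimate, and Theorem 3.1(iv) shows that it cannot be made an identity. Short positions remain the province of Qi's theorem, since for nonsingular $V$ they are insolvent with positive probability at every positive horizon.

The lower bounds persist if an independent integrable jump vector is added to the log returns, because conditioning on it only changes $m$. We leave open whether a matching geometric upper bound exists for markets with jumps.
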